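# One Bit: The Sharp Threshold for Averaging Confident Embeddings in Test-Time Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based test-time adaptation ranks embeddings by prediction entropy. In the federated algorithm Latte, clients also average their embeddings into prototypes, which then compete with raw embeddings in the same ranking. This raises a basic question: is an average of confident embeddings with the same label itself confident? We show that the answer changes at exactly one bit.

Define the *effective margin* of a prediction as the binary logit gap with the same entropy. We prove that below one bit it is concave in the logits, for any number of classes and every Rényi order. This gives a sharp entropy bound for prototypes. With three or more classes, averaging can increase entropy at every level between one bit and the maximum. For Shannon entropy the increase can be exponential: among predictions of entropy at most $h$, the worst average has entropy $e^{h-1}+O(e^{-h})$. For every other finite order the growth is linear. As an application, we extend Latte's general single-client convergence rate to any number of classes, and show that its guarantee of matching the zero-shot classifier already fails for three.

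## 1. Introduction

Vision-language models such as CLIP [2] classify an image by applying a softmax to linear functions of its embedding. Memory-based test-time adaptation (TTA) improves these predictions by storing low-entropy test embeddings under their pseudo-labels [3, 4].

Latte, proposed by Bao et al. [1], extends this idea to federated learning. Each client averages the embeddings of a class into a prototype. A receiving client pools such prototypes with its own embeddings and keeps the entries of lowest entropy. Whether shared information is used therefore depends on the entropy of an *average*.

With two classes, this entropy is a function of a single logit gap, and gaps average linearly. With more classes, the behavior is unclear. Entropy is neither convex nor concave in the logits, and samples that agree on the label may disagree on every runner-up.

To analyze it, we measure multi-class entropy on the binary scale. Our contributions are as follows:

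- **A sharp inequality.** Below one bit, the binary case is the worst case for averaging, for all class counts and all Rényi orders (Theorem 4.1 and Corollary 4.2).
- **A sharp threshold.** Above one bit, an average can be less confident than all of its members. We determine the worst-case growth, which is exponential only for Shannon entropy (Theorems 4.3 and 4.4).
- **Multi-class memories.** We determine what carries over from Latte's binary single-client analysis: the general convergence rate does, and the improvement guarantee does not (Theorem 4.6 and Proposition 5.1).

## 2. Related Works

**Memory-based TTA.** TDA [3] maintains an entropy-ranked cache. DPE [4] and ComMem [5] average cached embeddings into prototypes. AdaNPC [6] and BoostAdapter [7] give nearest-neighbor analyses of memory classifiers. The closest work is Latte [1], which analyzes the entropy queue itself for two classes supported on unit balls. It proves a rate of $N^{-1/(d+1)}$ toward a classifier no worse than the zero-shot one, and suggests that the approach extends to more classes. We use its data model and its idea of counting samples in spherical caps.

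**Logit averaging.** Averaging logits is logarithmic opinion pooling [8]. Hölder's inequality bounds the pooled cross-entropy by the average cross-entropy; see [9], and [10] for other means. For members with a common label, this settles our question for min-entropy. Passing to Shannon entropy through Fano's inequality loses a term that grows with the number of classes. Carvalho et al. [11] maximize pooled entropy over the weights and note that the problem is not convex.

**Geometry of softmax entropy.** Pearce et al. [12] describe uncertain regions exactly for two classes, and approximate the maximum-probability regions for more. Monotonicity of entropy in the temperature is known; see [13]. Expressing an entropy through the inverse binary entropy is the device behind Mrs. Gerber's lemma [14], which concerns a different operation, the addition of binary noise. To our knowledge, the concavity theorem, the one-bit threshold and the exponential law are new.

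## 3. Method

### 3.1. Preliminaries

**Logits and entropy.** Given unit text embeddings $\mathbf t_1,\dots,\mathbf t_c$, CLIP assigns an embedding $\mathbf f$ the logits $z_j=s\,\mathbf t_j^\top\mathbf f$, with scale $s=100$. A logit vector has label $y$ if it lies in the convex cone
$$K_y=\{z\in\mathbb R^c: z_y=\max_j z_j\}.$$
Its *gaps* are $\Delta_j=z_y-z_j$ for $j\ne y$. With $p=\operatorname{softmax}(z)$, the Rényi entropy of order $q$ is
$$H_q(z)=\frac1{1-q}\log\sum_j p_j^q .$$
The limits $H_1=-\sum_jp_j\log p_j$ and $H_\infty=-\log\max_jp_j$ are Shannon entropy and min-entropy. Latte uses $H_1$. Logarithms are natural, so one bit is $\log2$. Functions of logits are applied to embeddings through $z(\mathbf f)$.

**Prototypes.** For unit embeddings $\mathbf l_1,\dots,\mathbf l_k$ and weights $\lambda_i\ge0$ summing to one, the prototype is
$$\mathbf g=\frac1R\sum_i\lambda_i\mathbf l_i,\qquad R=\Big\|\sum_i\lambda_i\mathbf l_i\Big\|_2\le1 .$$
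Latte takes $\lambda_i\propto\exp(-\gamma H_1(\mathbf l_i))$. We allow any weights.

### 3.2. Effective Margin

The binary entropy $\Phi_q(m)=H_q((m,0))$ decreases strictly from $\log2$ to $0$ on $m\ge0$. We define the *one-bit cell* of class $y$, and the *effective margin* on it, by
$$\Omega_y=\{z\in K_y:H_q(z)<\log2\},\qquad M_q(z)=\Phi_q^{-1}(H_q(z)).$$
Ranking by high effective margin is the same as ranking by low entropy. For $c=2$, the effective margin is the logit gap.

## 4. Theoretical Analysis

In this section, we analyze averaging below and above one bit, and then apply the results to the memory. *All proofs are in Appendix A.*

**Theorem 4.1 (Concavity below one bit).** For every $c\ge2$ and $q\in(0,\infty]$, the cell $\Omega_y$ is convex and $M_q$ is concave on it. Moreover, if $z\in\Omega_y$ and $\lambda\ge1$, then $\lambda z\in\Omega_y$ and $M_q(\lambda z)\ge\lambda M_q(z)$.

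The logits of a prototype are $R^{-1}\sum_i\lambda_iz(\mathbf l_i)$, so the following is immediate.

**Corollary 4.2 (Prototype inequality).** If $\mathbf l_1,\dots,\mathbf l_k$ have label $y$ and entropy below one bit, then so does $\mathbf g$, and
$$H_q(\mathbf g)\le\Phi_q\Big(\frac1R\sum_i\lambda_i\,\Phi_q^{-1}\big(H_q(\mathbf l_i)\big)\Big)\le\max_iH_q(\mathbf l_i).$$
For $c=2$, the first inequality is an equality.

Intuitively, once the members' entropies are fixed, extra classes can only make the prototype more confident.

The theorem also gives ordinary convexity on a smaller set. The function $\Phi_1$ is decreasing, and it is convex exactly where $m\tanh(m/2)\ge1$. Hence Shannon entropy is a convex function of the logits on $\{z\in K_y:H_1(z)\le0.465\}$, for every $c$.

Next, we show that one bit cannot be replaced by any larger level.

**Theorem 4.3 (Failure above one bit).** Let $c\ge3$, $0<q<\infty$ and $\log2<h<\log c$. There are two logit vectors of entropy $h$, with the same unique label, whose midpoint has entropy greater than $h$.

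To measure the failure, let $F_q(h)$ be the supremum of $H_q(\sum_i\lambda_iz^i)$ over all class counts, all weights, and all finite families $z^i\in K_y$ with $H_q(z^i)\le h$. Theorem 4.1 gives $F_q(h)=h$ for $0<h<\log2$.

**Theorem 4.4 (Worst-case growth).** Let $h>\log2$.

1. For Shannon entropy,
$$e^{h-1}-\tfrac14e^{1-h}\le F_1(h)\le e^{h-1}+1,$$
and $F_1(h)=e^{h-1}+O(e^{-h})$ as $h\to\infty$.
2. For finite $q\ne1$, with $\theta=\max\{q,1\}/|q-1|$,
$$\theta h-\theta^2\log2\le F_q(h)\le\theta h .$$
3. For fixed $\varepsilon>0$ and large $c$, two vectors in $K_y$ with Shannon entropy at most $\log\log c+O_\varepsilon(1)$ can have a midpoint with entropy at least $(1-\varepsilon)\log c$.

All lower bounds use two equally weighted vectors. The upper bounds also hold for normalized prototypes, and so do the lower bounds if the logit scale is unrestricted (Remark A.6).

Min-entropy is convex on all of $K_y$. It is therefore the only order at which an average is never less confident than all of its members.

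Finally, we turn to the memory. As in the analysis of [1], a client sees $N$ i.i.d. samples, keeps the $k$ of lowest entropy for each pseudo-label, and predicts by the nearest stored sample. We denote its error rate by $\epsilon_{\rm post}$ and the zero-shot error rate by $\epsilon_{\rm pre}$.

**Assumption 4.5.** Each of the $c$ classes has positive prior and is uniform on a closed unit ball $\mathbb S_y\subset\mathbb R^d$ with center $\boldsymbol\mu_y$. The logits are $s\,\mathbf t_j^\top\mathbf f+\beta_j$, with $s>0$ and distinct unit vectors $\mathbf t_j$. For each $y$, the least entropy among support points with pseudo-label $y$ is below one bit, and is attained in no ball other than $\mathbb S_y$.

**Theorem 4.6 (Multi-class generalization).** Under Assumption 4.5, each pseudo-class has a unique lowest-entropy point $\mathbf m_y^*$. Let $\epsilon_{\rm asym}$ be the error rate of the nearest-neighbor rule on these points. If $N/(k+\log(c/\delta))$ is sufficiently large, then with probability at least $1-\delta$,
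$$|\epsilon_{\rm post}-\epsilon_{\rm asym}|\le O\left(\Big(\frac{k+\log(c/\delta)}N\Big)^{\frac1{d+1}}\right).$$
The constants depend on the distribution, the classifier and $q$, but not on $k$, $N$ or $\delta$.

## 5. Examples

We use explicit examples, all with Shannon entropy, to answer three questions. The numbers are evaluations of the formulas above; we report no benchmark experiments.

- **RQ1:** Does a drop in entropy show that a prototype is more reliable?
- **RQ2:** Does the failure above one bit occur at realistic sizes?
- **RQ3:** Is the limiting multi-class memory always as good as the zero-shot classifier?

**Automatic confidence (RQ1).** Take twelve embeddings with a common label, effective margin $5$ (entropy $0.040$) and pairwise cosine $0.7$. With equal weights, $R^2=0.725$. By Corollary 4.2, their prototype has margin at least $5.87$ and entropy below $0.020$. This holds even if all twelve labels are wrong. Averaging alone can therefore produce an entropy reduction of the kind observed in merged memories in [1].

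**Size of the failure (RQ2).** With three classes, $(0,-0.1,-2.5)$ and $(0,-1,-2)$ have entropies $0.835$ and $0.832$. Their midpoint has entropy $0.850$.

For a larger example, take $c=1000$, $d=1001$, $s=100$ and $\mathbf t_j=\mathbf e_j$. Let $\mathbf l^\pm$ have coordinate $0.06$ on class 1, $\pm0.059$ on nine classes, $\mp0.059$ on nine others, and $0$ on the remaining classes. A positive last coordinate makes each a unit vector. Both have entropy $3.78$, while their normalized prototype has entropy $5.26$. The perplexity rises from about $44$ to about $193$.

**Comparison with zero-shot (RQ3).** For two classes, [1] proves $\epsilon_{\rm asym}\le\epsilon_{\rm pre}$. This does not extend.

**Proposition 5.1.** There is a three-class instance of Assumption 4.5 with $\epsilon_{\rm pre}=0<\epsilon_{\rm asym}$.

## 6. Conclusion

Averaging predictions with a common label preserves confidence below one bit, where the binary case gives a sharp bound. Above one bit, Shannon entropy can grow exponentially. A memory can rule out this growth by averaging only entries below one bit, or by ranking with min-entropy. The exact value of $F_q(h)$ above one bit remains open.

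## Appendix A. Proofs

### A.1. Preliminaries

We take $y=1$ until A.4. We use two standard facts: $H_q$ is nonincreasing in $q$, and it is Schur-concave in $p$. In particular, $p_1\ge e^{-H_q}>1/2$ on $\Omega_1$, so $\Omega_1$ is open.

**Reduction to $1\le q<\infty$.** The usual escort duality $H_q(z)=H_{1/q}(qz)$ gives $M_q(z)=M_{1/q}(qz)/q$ and $F_q=F_{1/q}$. Thus orders below one reduce to orders above one.

For $q=\infty$, we have $M_\infty=-\log\sum_{j\ge2}e^{-\Delta_j}$. This is concave, and $\Omega_1$ is the set where it is positive. The scaling inequality follows from $\sum e^{-\lambda\Delta_j}\le(\sum e^{-\Delta_j})^\lambda$.

From now on $1\le q<\infty$ and $r=q-1$, and we drop the subscript $q$.

**Notation.** For $x>0$, define
$$\sigma(x)=\frac{x^r-1}r,\qquad \ell(x)=x\sigma(x),\qquad \xi(x)=\ell'(x)=1+q\sigma(x),$$
where $\sigma=\log$ if $r=0$. The increasing function $\xi$ vanishes at $\tau=q^{-1/r}$, or at $\tau=1/e$ if $r=0$.

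Given $z$, put $P=e^{H(z)}$ and $x_j=Pp_j$, and write $\sigma_j,\ell_j,\xi_j$ for the values at $x_j$. The definition of $H$ gives
$$\sum_jx_j=\sum_jx_j^q=P,\qquad\sum_j\ell_j=0,\qquad\sum_jx_j\xi_j=P.\tag{1}$$

**Lemma A.1 (Derivatives).** With $\mathbb E$ denoting expectation under $p$,
$$DH[v]=-q\,\mathbb E[\sigma v],\qquad D^2H[v,v]=-q\Big(\mathbb E[\xi v^2]-\mathbb E[\xi v]^2+q\,\mathbb E[\sigma v]^2\Big).$$

*Proof.* For $q>1$, we have $H=(q\operatorname{lse}(z)-\operatorname{lse}(qz))/r$, where $\operatorname{lse}$ is log-sum-exp. The vector $\tilde p=\operatorname{softmax}(qz)$ satisfies $\tilde p_j=p_j(1+r\sigma_j)$. Substitute this into
$$DH[v]=\tfrac qr(\mathbb E_pv-\mathbb E_{\tilde p}v),\qquad D^2H[v,v]=\tfrac qr(\operatorname{Var}_pv-q\operatorname{Var}_{\tilde p}v)$$
and expand. Since $H$ is jointly analytic in $(q,z)$, the case $q=1$ follows in the limit. ∎

For $z\in\Omega_1$, sort the classes so that $x_1>x_2\ge x_3\ge\cdots$. Let $(a/P,b/P)$, with $a>b$, be the binary distribution with the same entropy. The pair $(a,b)$ also satisfies (1). Hence $a>1>b$, and
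$$M(z)=\log(a/b),\qquad\Phi'(M)=-q\,\ell(a)/P<0 .$$
Merging classes $2,\dots,c$ does not increase entropy, so $p_1\ge a/P$. That is,
$$x_1\ge a,\qquad\sum_{j\ge2}x_j\le b.\tag{2}$$

**Lemma A.2 (At most one large runner-up).** If $c\ge3$, $z\in\Omega_1$ and $x_2>\tau$, then $x_3\le\tau/2$.

*Proof.* Suppose not. Since $P<2$, we have $p_2>\tau/2$ and $p_3>\tau/4$. Note that $\tau$ increases with $q$. For $q\ge5$ we have $\tau>2/3$, which contradicts $p_1>1/2$.

For $q\le5$ and any $0<u\le\tau$, the vector $p$ is majorized by $p^\circ=(1-3u/4,u/2,u/4,0,\dots,0)$. Hence $H_q(p)\ge H_{q'}(p^\circ)$ for $q'\ge q$. For $q'>1$, the latter exceeds $\log2$ if
$$V:=(2-3u/2)^{q'}+u^{q'}+(u/2)^{q'}<2 .$$
In each row below, $u$ is at most the value of $\tau$ at the left endpoint, and $q'$ is the right endpoint.

| Range of $q$ | $u$ | Upper bound on $V$ |
|---|---|---|
| $[1,1.25]$ | 0.367 | 1.997 |
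| $[1.25,1.5]$ | 0.409 | 1.987 |
| $[1.5,1.75]$ | 0.444 | 1.970 |
| $[1.75,2]$ | 0.474 | 1.943 |
| $[2,2.5]$ | 0.500 | 1.955 |
| $[2.5,3]$ | 0.542 | 1.852 |
| $[3,5]$ | 0.577 | 1.946 |

Each row contradicts $H<\log2$. ∎

### A.2. Analysis Below One Bit

The main step compares $z$ with its binary counterpart. Define
$$\omega(x)=\frac{\ell(x)^2}{x\,\xi(x)}\qquad(x\ne\tau).$$

**Lemma A.3 (Binary comparison).** Let $z\in\Omega_1$. If $b<\tau$ or $x_2>\tau$, then $\sum_j\omega(x_j)\ge\omega(a)+\omega(b)$.

*Proof.* Put
$$\nu(x)=\frac{x^q}{\xi(x)},\qquad\varphi(x)=x-\ell(x),\qquad w(x)=\frac{x^r}{\xi(x)^2}=\frac{1+r\sigma}{(1+q\sigma)^2}.$$
Direct calculation gives
$$q\omega=\nu-\varphi,\qquad\varphi'=-q\sigma,\qquad\nu'=q\sigma w .$$
By (1), $\sum_j\varphi(x_j)=\varphi(a)+\varphi(b)$. It therefore suffices to prove
$$\sum_j\nu(x_j)\ge\nu(a)+\nu(b).\tag{3}$$

**Case $b<\tau$.** Since $x_1\ge a>1$, we have $\nu(x_1)\ge\nu(a)$. On $(0,\tau)$, the function $\nu$ is negative and $|\nu(x)|/x=x^r/|\xi(x)|$ increases. By (2), $\sum_{j\ge2}|\nu(x_j)|\le|\nu(b)|$. This proves (3).

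**Case $x_2>\tau$.** We compare the gain from the first two classes with the loss from the rest. Let
$$I_1=q\int_a^{x_1}\sigma,\qquad I_2=q\int_{x_2}^b|\sigma| .$$
Both are nonnegative by (2), and conservation of $\sum\varphi$ gives $I_1+I_2=\sum_{j\ge3}\varphi(x_j)$.

*The gain.* The function $w$ decreases on $(\tau,\infty)$, because $dw/d\sigma=-(1+qx^r)/\xi^3$. Also $w(1)=1$.

We have $\sigma(x_1)\le1/q$. For $r>0$ this holds because $x_1^q<2$ gives $x_1^r\le2^{r/q}\le1+r/q$, and for $r=0$ because $\log x_1<\log2$. Consequently $w\ge(1+r/q)/4$ on $[a,x_1]$, while $w\ge1$ on $[x_2,b]$. Thus
$$\Gamma:=\nu(x_1)-\nu(a)+\nu(x_2)-\nu(b)\ge\frac{1+r/q}4\,I_1+I_2 .$$

If $q\ge2$, this gives $\Gamma\ge\frac38(I_1+I_2)$.

If $q\le2$, concavity gives $\sigma(x)\le x-1$. Moreover, $1-b\ge a-1$ because $a+b<2$, and $b-x_2\ge x_1-a$ by (1). Hence
$$I_2\ge q\int_{x_2}^b(1-x)\,dx\ge q\int_a^{x_1}(x-1)\,dx\ge I_1,$$
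and so $\Gamma\ge\frac14I_1+I_2\ge\frac58(I_1+I_2)$.

*The loss.* By Lemma A.2, each $x=x_j$ with $j\ge3$ is at most $\tau/2$. For $r>0$, put $\eta=qx^r\le2^{-r}$. Then
$$\frac{\varphi(x)}{|\nu(x)|}=\frac{(\eta^{-1}-1)(q^2-\eta)}{r^2}\ge\frac{2^r-1}r\Big(2+r+\frac{1-2^{-r}}r\Big).$$
For $r\ge1$, this is at least $3>8/3$. For $0<r\le1$, it is at least $\frac52\log2>8/5$. For $r=0$, the ratio equals $(1-\log x)(-1-\log x)\ge(2+\log2)\log2>8/5$.

In each range, $\sum_{j\ge3}|\nu(x_j)|\le\Gamma$, which proves (3). ∎

**Lemma A.4 (Local concavity).** The Hessian of $M$ is negative semidefinite on $\Omega_1$.

*Proof.* Differentiating $H=\Phi(M)$ twice and applying Lemma A.1 gives
$$\frac{P|\Phi'(M)|}q\,D^2M[v,v]=Q(v)-\frac1P\Big(\sum_jx_j\xi_jv_j\Big)^2,\tag{4}$$
where
$$Q(v)=\sum_jx_j\xi_jv_j^2+\kappa\Big(\sum_j\ell_jv_j\Big)^2,\qquad\kappa=\frac qP\Big(1+\frac{\Phi''(M)}{\Phi'(M)^2}\Big).$$

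The number $\kappa$ depends only on the entropy, so we may compute it at the binary counterpart. There $M$ is linear, and (4) with $v=(0,1)$ yields
$$\kappa=-\frac{ab\,\xi(a)\xi(b)}{P\,\ell(b)^2}.$$
When $b\ne\tau$, this and (1) give $\omega(a)+\omega(b)=-1/\kappa$.

By (1), the bilinear form of $Q$ satisfies $Q(\mathbf 1)=P>0$ and $Q(\mathbf 1,v)=\sum_jx_j\xi_jv_j$. The right side of (4) is thus $Q(v')$, where $v'=v-Q(\mathbf 1,v)\mathbf 1/P$ is $Q$-orthogonal to $\mathbf 1$.

We now use the standard argument for the reverse Cauchy–Schwarz inequality. If $Q(v')>0$, then $Q$ is positive definite on the plane spanned by $\mathbf 1$ and $v'$, and this plane meets every hyperplane nontrivially. It therefore suffices to find a hyperplane on which $Q\le0$.

If $x_2\le\tau\le b$, then $\kappa\le0$ and $\xi_j\le0$ for $j\ge2$. The hyperplane $v_1=0$ works.

Otherwise Lemma A.3 applies. Put $\omega_j=\omega(x_j)$ and $u_j=\ell_jv_j$ for $j\ge1$, and put $\omega_0=1/\kappa$ and $u_0=-\sum_{j\ge1}u_j$. All $\omega_j$ are finite and nonzero, and
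$$Q(v)=\sum_{j=0}^c\frac{u_j^2}{\omega_j},\qquad\sum_{j=0}^cu_j=0,\qquad\sum_{j=0}^c\omega_j\ge0 .$$

Exactly two of the $\omega_j$ are positive. Their indices $i,i'$ are $0,1$ if $b<\tau$, and $1,2$ if $x_2>\tau$, by Lemma A.2. Let $W_+=\omega_i+\omega_{i'}$, and let $W_-$ be the sum of the remaining $|\omega_j|$, so that $W_-\le W_+$.

Consider the hyperplane $u_i/\omega_i=u_{i'}/\omega_{i'}$, and put $U=u_i+u_{i'}$. The positive terms of $Q$ sum to $U^2/W_+$. The remaining $u_j$ sum to $-U$, so by Cauchy–Schwarz the negative terms sum to at most $-U^2/W_-$. Hence $Q\le0$ on this hyperplane. ∎

**Proof of Theorem 4.1.** By Lemma A.1,
$$\frac{\partial M}{\partial\Delta_j}=\frac{|\ell_j|}{\ell(a)}>0\quad\text{on }\Omega_1.\tag{5}$$
Increasing gaps therefore increases $M$ and never leaves $\Omega_1$.

*Convexity.* Fix $z,z'\in\Omega_1$ and let $m=\min\{M(z),M(z')\}>0$. Let $J$ be the set of $t\ge0$ for which the segment from $z+t\mathbf e_1$ to $z'+t\mathbf e_1$ lies in $\Omega_1$. It contains all large $t$ and is open in $[0,\infty)$.

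For $t\in J$, Lemma A.4 and (5) give $M\ge m$ on the segment. Equivalently, $H\le\Phi(m)<\log2$ there. This bound passes to limits, so $J$ is also closed, and $0\in J$. Thus $\Omega_1$ is convex, and $M$ is concave by Lemma A.4.

*Scaling.* By (2), $\Delta_j=\log(x_1/x_j)\ge\log(a/b)=M$. By (1), $\sum_{j\ge2}|\ell_j|=\ell(x_1)\ge\ell(a)$. So (5) gives $DM(z)[z]\ge M(z)$ throughout $\Omega_1$. Hence $M(\lambda z)/\lambda$ is nondecreasing for $\lambda\ge1$. ∎

### A.3. Analysis Above One Bit

**Proof of Theorem 4.3.** Consider $z(u,g)=(u,-u,-g,\dots,-g)$. At $u=0$, the entropy moves continuously from $\log c$ to $\log2$ as $g$ goes from $0$ to $\infty$. It therefore equals $h$ at some $g_0>0$.

Near $(0,g_0)$, (1) gives $x_1,x_2>1>x_3$. By Lemma A.1, $\partial_gH<0$ there, and $\partial_uH=-q(\ell_1-\ell_2)/P<0$ for $u>0$.

The level set $H=h$ is thus locally a smooth even graph $g=\gamma(u)$, with $\gamma'(0)=0$ and $\gamma'(u)<0$ for $u>0$. Hence $\gamma''<0$ on some interval of small positive $u$. Two points of the graph over this interval have unique label 1. Their midpoint lies below the graph, where $H>h$. ∎

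**Lemma A.5 (Bound on an average).** Let $z^i\in K_1$ have Shannon entropy at most $h$, and let an average $\bar z$ of them have entropy $L$. If $A:=L-h-1\ge0$, then
$$L\le e^{h-1+\zeta}-\zeta,\qquad\text{where }\zeta=(A+4)e^{-A-2}.$$

*Proof.* Write $Z=1+\sum_{j\ge2}e^{-\Delta_j}$ and $S=\sum_{j\ge2}\Delta_je^{-\Delta_j}$, so that $H_1=\log Z+S/Z$. Each member satisfies $Z\le e^h$ and $S\le Z(h-\log Z)$.

By convexity, the average has $\bar Z\le e^h$, so $\bar Z\log\bar Z\le(\bar Z-1)(h+1)$. Combining this with $L\bar Z=\bar S+\bar Z\log\bar Z$ gives
$$L\le\sum_{j\ge2}(\bar\Delta_j-A)e^{-\bar\Delta_j}.$$

The function $(t-A)e^{-t}$ is concave for $t\le A+2$ and convex afterwards. Replace its concave part by the tangent line $(A+4-t)e^{-A-2}$. The result is a convex majorant $\psi$.

The function $e^t\psi(t)-t$ is convex on $[0,A+2]$, with endpoint values $\zeta$ and $-A$, and it equals $-A$ afterwards. Hence $\psi(t)\le(t+\zeta)e^{-t}$ for $t\ge0$. Jensen's inequality now gives
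$$L\le\max_i\big[S_i+\zeta(Z_i-1)\big]\le\max_{Z>0}Z(h+\zeta-\log Z)-\zeta=e^{h-1+\zeta}-\zeta .\qquad∎$$

**Proof of Theorem 4.4.** Put $T=e^{h-1}$.

*Upper bounds.* Suppose an average has Shannon entropy $L\ge T+1$. Then $A\ge T-1-\log T\ge0$. Since $\zeta$ decreases in $A$ and $T\log T\ge T-1$,
$$\zeta\le T(T+3-\log T)e^{-T-1}\le(T+1)^2e^{-T-1}.$$
Maximizing over $T$ gives $\zeta\le4e^{-2}$ and $(T-1)\zeta\le32e^{-4}<0.587$. In this range, $e^\zeta-1\le1.33\,\zeta$ and $e^\zeta-1-\zeta\le0.18$. Lemma A.5 then gives
$$L-T\le(T-1)(e^\zeta-1)+(e^\zeta-1-\zeta)<0.97,$$
a contradiction.

For large $h$, if $L\ge T$ then $A\ge T-h-1\ge0$ and $\zeta=O(T^2e^{-T})$. Lemma A.5 gives $F_1(h)\le T+O(T^3e^{-T})$.

For $q>1$, convexity of $H_\infty$ on $K_1$ gives
$$H_q(\bar z)\le\theta H_\infty(\bar z)\le\theta\max_iH_\infty(z^i)\le\theta h .$$

*Lower bounds.* Take two disjoint groups of $n-1$ classes, not containing class 1. Let $z^+$ have gap $0$ on the first group, $2G$ on the second, and $G$ on all other classes $j\ge2$. Let $z^-$ exchange the groups. The two vectors have equal entropy, and all $c-1$ gaps of their midpoint equal $G$. Ties can be removed by raising the first logit slightly.

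1. Let $n\ge1$ be an integer nearest to $T$, and fix $0<u<n(h-\log n)$. Let $c,G\to\infty$ with $(c-1)Ge^{-G}=u$. Then $H_1(z^\pm)\to\log n+u/n<h$, while the midpoint's entropy tends to $u$. Hence
$$F_1(h)\ge n\Big(1+\log\frac Tn\Big)\ge n\Big(2-\frac nT\Big)\ge T-\frac1{4T}.$$

2. Let $q>1$. The bound is trivial unless $h>\theta\log2$. In that case, let $n\ge1$ be the largest integer strictly below $2^{-\theta}e^h$. Let $c,G\to\infty$ with $(c-1)e^{-G}=n$. Then $H_q(z^\pm)\to\log n+\theta\log2<h$. The midpoint's entropy tends to $\theta\log(n+1)\ge\theta h-\theta^2\log2$.

3. Fix $W=1/\varepsilon$, and set $G=\log((c-1)/W)$ and $n=\lceil G\rceil$. For large $c$, each member has $n\le Z\le n+W$ and $S\le WG$. Its entropy is therefore at most $\log(n+W)+W$. The midpoint's entropy is $\log(1+W)+G/(1+\varepsilon)$, which exceeds $(1-\varepsilon)\log c$ for large $c$. ∎

**Remark A.6 (Normalization).** Lemma A.1 gives $DH(z)[z]=-q\operatorname{Cov}_p(\sigma,z)\le0$. Dividing logits by $R\in(0,1]$ therefore cannot increase entropy, so the upper bounds hold for prototypes.

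Conversely, take $\mathbf t_j=\mathbf e_j$ in $\mathbb R^{c+1}$. For large $s$, any fixed logit vectors $z^i$ are realized by the unit embeddings $\big(z^i/s,\sqrt{1-\|z^i\|^2/s^2}\big)$. As $s\to\infty$ we have $R\to1$, so the lower bounds transfer as well.

### A.4. Analysis of the Multi-Class Memory

**Proof of Theorem 4.6.** Fix $y$. By Theorem 4.1, $m(\mathbf f)=M(z(\mathbf f))$ is smooth and concave on the open convex set $\mathbb U=z^{-1}(\Omega_y)$. By (5), or by the explicit formula when $q=\infty$, its gradient is a positive combination of the vectors $\mathbf t_y-\mathbf t_j$. In particular, $\mathbf t_y^\top\nabla m>0$.

A maximizer $\mathbf m_y^*$ on $\mathbb S_y\cap\mathbb U$ must therefore lie on the sphere. It satisfies $\nabla m(\mathbf m_y^*)=\gamma\mathbf n$, with $\gamma>0$ and $\mathbf n=\mathbf m_y^*-\boldsymbol\mu_y$.

Let $m^*$ be the maximum value, and define the depth $D(\mathbf f)=\mathbf n^\top(\mathbf m_y^*-\mathbf f)$. On $\mathbb S_y$ we have $D(\mathbf f)\ge\|\mathbf f-\mathbf m_y^*\|^2/2$. Concavity gives
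$$m(\mathbf f)\le m^*-\gamma D(\mathbf f)\quad\text{on }\mathbb S_y\cap\mathbb U,\tag{6}$$
which proves uniqueness.

By Taylor's theorem, there is $\gamma'$ such that $m\ge m^*-\gamma'D$ at all points of $\mathbb S_y$ with sufficiently small depth. By compactness, points of the other balls with pseudo-label $y$ have entropy bounded away from the minimum.

The cap $\{D\le\eta\}$ of $\mathbb S_y$ has probability at least $c_1\eta^{(d+1)/2}$ for $\eta\le1$, where $c_1>0$ is a constant. Choose $\eta$ so that
$$Nc_1\eta^{(d+1)/2}=8\big(k+\log(c/\delta)\big).$$
By hypothesis, $\eta$ is small. By the Chernoff bound, the cap contains at least $k$ samples with probability at least $1-\delta/c$.

On this event, every entry of queue $y$ has $m\ge m^*-\gamma'\eta$ and lies in $\mathbb S_y$. By (6), it is within $\sqrt{2\gamma'\eta/\gamma}$ of $\mathbf m_y^*$. A union bound over $y$ places all entries within
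$$\rho=O\Big(\big((k+\log(c/\delta))/N\big)^{1/(d+1)}\Big)$$
of their limits, with probability at least $1-\delta$.

If the memory rule and the limiting rule disagree at $\mathbf f$, then the distances from $\mathbf f$ to two distinct limit points differ by at most $2\rho$. On the bounded support, the squared distances then differ by $O(\rho)$. This difference is a nonconstant affine function of $\mathbf f$. So the rules disagree only on finitely many slabs of width $O(\rho)$, which have probability $O(\rho)$. ∎

**Proof of Proposition 5.1.** Take $d=2$, $s=100$, zero biases, equal priors, and
$$\mathbf t_1=(-0.28,0.96),\qquad\mathbf t_2=(0,1),\qquad\mathbf t_3=(0.28,0.96),$$
$$\boldsymbol\mu_1=(-2.3,8),\qquad\boldsymbol\mu_2=(0,8),\qquad\boldsymbol\mu_3=(2.3,8).$$

In the upper half-plane, the zero-shot boundaries are the rays $f_2=7|f_1|$. Each center lies in its own region, at distance at least $8/\sqrt{50}>1$ from these rays. Hence $\epsilon_{\rm pre}=0$. All gaps at the centers are at least $32$, so Assumption 4.5 holds.

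For class 2, uniqueness, reflection symmetry and $\mathbf t_2^\top\mathbf n>0$ give $\mathbf m_2^*=(0,9)$.

For class 3, the unit normal $\mathbf n$ is a positive combination of $\mathbf t_3-\mathbf t_2\propto(7,-1)$ and $\mathbf t_3-\mathbf t_1\propto(1,0)$. The first coordinate of $\mathbf m_3^*$ is therefore at least $2.3+7/\sqrt{50}>3.28$.

The point $(1.4,8)$ is interior to $\mathbb S_3$. Its distance to $\mathbf m_2^*$ is $\sqrt{2.96}<1.73$, while its distance to $\mathbf m_3^*$ exceeds $1.88$. A neighborhood of this point is misclassified, so $\epsilon_{\rm asym}>0$. ∎
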